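# APPROXIMATION OF TWISTED MICHELL STRUCTURES BY FINITE SPACE TRUSSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many freely placed nodes a three-dimensional truss needs in order to come within $\epsilon$ of the optimum over all trusses. We first solve in closed form the problem of carrying one force to a circular column, for an open set of skew forces. The optimal structure fills a volume, and the required number of nodes is $\epsilon^{-3/2}$ up to a logarithmic factor. We then consider smooth optimal structures with one family of tension lines and one of compression lines. Suppose that, at an unloaded point, the planes spanned by the two families form a contact structure and the lines curve out of these planes. We show that this is generic among analytic structures of this kind, and that a nearly optimal truss which keeps a fixed amount of material near the point needs at least $c\epsilon^{-2}$ nodes. The bound is attained locally when distributed loads are lumped at the nodes. Its exponent comes from the homogeneous dimension four of the Heisenberg group.

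**Key words.** truss topology design, Michell structures, ground structure, contact geometry

**AMS subject classifications.** 74P05, 49Q10, 53C17

## 1. Introduction.

**1.1. The design problem.** Jarre, Kočvara, and Zowe [9] compute stiffest trusses in the ground-structure framework [4], where a dense mesh of nodes stands in for a free choice of their positions. Their largest spatial example has about as many variables as their largest planar one, but a much coarser mesh. This raises a question that no faster solver can answer: how many nodes does a good spatial truss need if every node is put in the best possible place?

A *truss* $T$ consists of finitely many nodes and of bars $[x_i,y_i]$ that join nodes and lie in a closed design domain $\Omega\subset\mathbb R^3$. Bars may cross or overlap without sharing a node. The $i$th bar has length $l_i$, direction $\tau_i=(y_i-x_i)/l_i$, and axial force $q_i$, positive in tension. The nodal loads $f_T$, which include support reactions, and the *cost* $W(T)$ are defined by

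$$\langle f_T,v\rangle=\sum_i q_i\,\tau_i\cdot\big(v(y_i)-v(x_i)\big),\qquad W(T)=\sum_i|q_i|\,l_i .\tag{1.1}$$

For unit Young's modulus and unit volume, the least compliance on a given set of bars is $\frac12(\min W)^2$, and the optimal bar volumes are proportional to $|q_i|l_i$; see [1]. Thus estimates for $W$ are estimates for the problem of [9].

For $s=\pm$, let $\mu^s$ be the measure with density $|q_i|$ along the bars whose force has sign $s$. Then $\mu=\mu^++\mu^-$ describes the distribution of material and has mass $W(T)$. With $e(v)$ the symmetric gradient,

$$\langle f_T,v\rangle=\sum_s s\int e(v)(\tau,\tau)\,d\mu^s .\tag{1.2}$$

We call $u:\Omega\to\mathbb R^3$ a *Michell displacement* if $\tau\cdot u$ is 1-Lipschitz on every segment in $\Omega$ with direction $\tau$. The *excess* of $T$ with respect to $u$ is

$$E(T)=W(T)-\langle f_T,u\rangle=\sum_s\int\big(1-s\,e(u)(\tau,\tau)\big)\,d\mu^s .\tag{1.3}$$

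Here $e(u)(\tau,\tau)$ is the derivative of $\tau\cdot u$ along the bar, so the integrand is nonnegative. This is Michell's lower bound [16]. Structures that attain it are in general continua; see [3, 14].

A *two-family field* is a smooth pair $(u,\sigma)$ on an open set such that, for a smooth orthonormal frame $(a_+,a_-,n)$,

$$e(u)=a_+\otimes a_+-a_-\otimes a_-+\lambda\, n\otimes n,\qquad|\lambda|<1,\tag{1.4}$$

$$\sigma=p_+\,a_+\otimes a_+-p_-\,a_-\otimes a_-,\qquad p_\pm>0,\qquad\operatorname{div}\sigma=0.\tag{1.5}$$

These are the optimality conditions in an unloaded region filled with tension lines along $a_+$ and compression lines along $a_-$. Put $k_s=n\cdot\nabla_{a_s}a_s$. The $n$-component of $\operatorname{div}\sigma=0$ is

$$p_+k_+=p_-k_-.\tag{1.6}$$

We call the field *twisted* at a point if $n\cdot[a_+,a_-]\ne0$, and *bent* if $k_\pm\neq0$.

**1.2. Results and earlier work.** Our first result concerns a single point load. We use cylindrical coordinates $(r,\theta,z)$.

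**THEOREM 1.1.** *Let $\Omega=\{r\ge r_0\}$ with $r_0>0$, and let all nodes on the cylinder $r=r_0$ be fixed. Let a force $F$ act at a point $P$ with $r=r_1>r_0$, where*

$$F_\theta F_z\ne0,\qquad F_r^2<F_\theta^2+F_z^2 .$$

(a) *The infimum of $W$ over all trusses that carry $F$ is*

$$V=2\int_{r_0}^{r_1}\sqrt{F_z^2+r_1^2F_\theta^2/r^2}\;dr .$$

(b) *Along every minimizing sequence, $\mu$ converges weakly to the same measure $\mu_*$. On some ball, $\mu_*$ is bounded below by a positive multiple of Lebesgue measure.*

(c) *For small $\epsilon$, the least number $N(\epsilon)$ of nodes of such a truss with $W\le V+\epsilon$ satisfies*

$$c\,\epsilon^{-3/2}\le N(\epsilon)\le C\,\epsilon^{-3/2}\log^{5/2}(1/\epsilon).$$

The frame of this cantilever is twisted but not bent. When both properties hold, more nodes are needed.

**THEOREM 1.2.** *Let $u$ be a Michell displacement that belongs to a two-family field on an open ball $U\subset\Omega$, twisted and bent at the center. Let $B$ be a sufficiently small concentric ball and let $m,M>0$. There is $c>0$ such that every truss with $N$ nodes, with $f_T=0$ in $U$, $\mu(B)\ge m$, and $W(T)\le M$ satisfies*

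$$W(T)\ \ge\ \langle f_T,u\rangle+c\,N^{-1/2}.$$

No assumption is made on the positions of the nodes, on their connectivity, or on the loads and supports outside $U$.

To show that the exponent is exact, take a two-family field near a point $x_0$, and let $\Omega$ be a sufficiently small closed ball centered at $x_0$. Let $\chi\ge0$ be smooth, compactly supported in the interior of $\Omega$, and equal to 1 on a concentric open ball $U$. The load $f=-\operatorname{div}(\chi\sigma)$ vanishes in $U$. The continuum $\chi\sigma$ is optimal for it, with cost

$$V=\langle f,u\rangle=\int\chi\,(p_++p_-)\,dx.$$

A finite truss can carry only a lumped version of $f$. We therefore call $T$ an *$\epsilon$-design* if

$$f_T=0\ \text{in }U,\qquad|\langle f_T-f,v\rangle|\le\epsilon\|v\|_{C^2(\Omega)}\ \text{ for all }v,\qquad W(T)\le V+\epsilon .\tag{1.7}$$

**THEOREM 1.3.** *For small $\epsilon$, the least number $N(\epsilon)$ of nodes of an $\epsilon$-design satisfies*

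(a) *$N(\epsilon)\le C\epsilon^{-2}$ for every two-family field;*

(b) *$N(\epsilon)\ge c\,\epsilon^{-2}$ if the field is twisted and bent at $x_0$;*

(c) *$N(\epsilon)\le C\epsilon^{-3/2}$ if the field is nowhere twisted near $x_0$.*

Proposition 6.1 shows that case (b) occurs and is generic among analytic two-family fields.

The exponent can be understood as follows. Bars must typically have length $O(\sqrt\epsilon)$ and be aligned with $a_\pm$ up to an angle $O(\sqrt\epsilon)$. A node therefore serves a cell of size $\sqrt\epsilon\times\sqrt\epsilon\times\epsilon$. In a twisted and bent field, equilibrium forces the truss to use a fixed fraction of all such cells.

For $F_z=0$ the problem in Theorem 1.1 is Michell's planar cantilever of logarithmic spirals [16]; see also [6]. Finite versions of planar cantilevers were studied by Prager [18] and by Mazurek, Baker, and Tort [15]. In those constructions the excess is of order $1/N$. Exact spatial structures are treated in [8, 13, 14, 16]. Nonintegrable frame fields are a recognized obstacle for algorithms that turn stress fields into lattices or laminates [2, 19]. Scaling laws for a different model, with a perimeter penalty, are proved in [17]. To our knowledge, neither the solution in Theorem 1.1 nor matching exponents for the number of nodes in a spatial Michell problem have been obtained before.

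Several of our tools are borrowed. The series in section 3 is a version of Kac's representation for the telegraph equation [10]. The coarsening in section 4 follows the idea of branching constructions [11]. Counting points through mean distances is standard in quantization [7], and mollification on the Heisenberg group is described in [5].

**1.3. Notation.** The letter $s$ denotes a sign. For a vector field $a$, we write $a(g)=\nabla_a g$. The positive constants $c,C$ may change from line to line. They depend on the data, but not on the truss, on $\epsilon$, or on a discretization parameter. On a bar of sign $s$ we put $\gamma=|\tau\times a_s|$. In expressions that are even in $\tau$, we orient $\tau$ so that $|\tau-a_s|\le\sqrt2\,\gamma$.

**1.4. Outline.** Section 2 collects two consequences of a small excess. Section 3 solves the cantilever problem and proves the lower bound of Theorem 1.1, and section 4 constructs the corresponding trusses. Theorems 1.2 and 1.3 are proved in section 5. Section 6 treats genericity.

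## 2. Trusses with small excess.

Wherever (1.4) holds, expansion of $\tau$ in the frame gives

$$(1-|\lambda|)\,\gamma^2\le1-s\,e(u)(\tau,\tau)\le2\gamma^2 .\tag{2.1}$$

Thus the excess measures the misalignment of the bars. We first show that it also controls the anisotropic distance to the nodes,

$$d(x)=\min\Big\{1,\ \min_{y\text{ node}}\big(|y-x|+|n(x)\cdot(y-x)|^{1/2}\big)\Big\}.$$

**LEMMA 2.1.** *Let the Michell displacement $u$ be smooth and satisfy (1.4) on an open set $U\subset\Omega$, with $\nabla_{a_s}a_s\ne0$ there for both signs. For every compact $B\subset U$,*

$$\int_B d^2\,d\mu\le C\,E(T).$$

*Proof.* Along a bar of sign $s$ consider $G=\tau\times a_s$ as a function of arclength. Then $G'=\tau\times\nabla_\tau a_s$. If $G=0$, then $G'=a_s\times\nabla_{a_s}a_s\ne0$. Hence, on a compact neighborhood of $B$ and for all unit vectors $\tau$,

$$|G|+|G'|\ge c,\qquad |G'|+|G''|\le C.$$

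Let $I$ be a piece of the bar that meets $B$ and has length $l\le l_0$, where $l_0$ is a small constant. Let $G_0,G_1$ be the values of $G,G'$ at its midpoint. By Taylor's formula, the root mean square of $G$ on $I$ is at least

$$\big(|G_0|^2+l^2|G_1|^2/12\big)^{1/2}-Cl^2\ \ge\ c\,(|G_0|+l).$$

Therefore $\int_I l^2\le C\int_I\gamma^2$.

If the whole bar has length $l\le l_0$, its ends are nodes and $|n\cdot\tau|\le\gamma$, so $d^2\le2l^2+2l\gamma\le3l^2+\gamma^2$ on it. A longer bar is cut into pieces of length between $l_0/2$ and $l_0$, on which $d^2\le1\le4l^2/l_0^2$. In both cases $\int_Id^2\le C\int_I\gamma^2$. We multiply by $|q_i|$, sum, and use (2.1) and (1.3). ∎

The second lemma locates the material. Put $\beta_s=a_{-s}\cdot\nabla_{a_s}a_s$.

**LEMMA 2.2.** *Let (1.4) hold on all of $\Omega$ with $\sup|\lambda|<1$. Let $g_\pm\in C^1(\Omega)$ solve*

$$a_s(g_s)+\beta_s\,g_{-s}=\varphi\qquad(s=\pm),\tag{2.2}$$

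*and put $v=g_+a_+-g_-a_-$. Then*

$$\Big|\int\varphi\,d\mu-\langle f_T,v\rangle\Big|\le C\,\|\nabla v\|_\infty\sqrt{W(T)E(T)} .$$

*Proof.* We have $e(v)(a_s,a_s)=a_s(v\cdot a_s)-v\cdot\nabla_{a_s}a_s=s\varphi$. Replacing $\tau$ by $a_s$ in (1.2) causes an error of at most $C\|\nabla v\|_\infty\int\gamma\,d\mu$. Now use the Cauchy–Schwarz inequality and (2.1). ∎

## 3. The special structure of the skew cantilever.

**3.1. The displacement.** After a rigid motion, reflections, and a change of the unit of length, we may assume that $P=(r_1,0,0)$ and $r_1F_\theta=F_z>0$. Put

$$w=\frac{e_\theta+re_z}{\sqrt{1+r^2}},\qquad n=\frac{e_z-re_\theta}{\sqrt{1+r^2}},\qquad A_s=e_r+sw,\qquad\kappa=\frac1{r(1+r^2)} .$$

The assumptions on $F$ then say that

$$F=c_+A_+(P)-c_-A_-(P)\quad\text{with }c_\pm>0.\tag{3.1}$$

Direct differentiation gives $\nabla_{e_r}w=n/(1+r^2)$, $\nabla_we_r=\kappa w-n/(1+r^2)$, and $\nabla_ww=-\kappa e_r$. Hence

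$$\nabla_{A_s}A_s=-\kappa A_{-s},\qquad n\cdot[A_+,A_-]=-\frac4{1+r^2}.\tag{3.2}$$

Define

$$u=r\,\omega(r)\,e_\theta+\zeta(r)\,e_z,\qquad\omega'=\frac2{r\sqrt{1+r^2}},\qquad\zeta'=\frac{2r}{\sqrt{1+r^2}},\qquad\omega(r_0)=\zeta(r_0)=0 .$$

Then $e(u)=e_r\otimes w+w\otimes e_r$. This is (1.4) with $a_s=A_s/\sqrt2$ and $\lambda=0$. Moreover, $u$ vanishes on the cylinder, and $F\cdot u(P)=F_z(\omega+\zeta)(r_1)=V$. Every truss that carries $F$ therefore satisfies

$$W(T)=V+E(T)\ge V.\tag{3.3}$$

**3.2. The distribution of material.** Let $r_0<\rho<\rho_k<\dots<\rho_1<r(x)$. Starting at $x$, follow $A_s$ inward to radius $\rho_1$, then $A_{-s}$ to radius $\rho_2$, and continue to alternate until the radius is $\rho$. Denote the end point by $X_s(x;\rho_1,\dots,\rho_k,\rho)$. For $\varphi\in C^1_c(\mathbb R^3)$ put

$$G_s(x)=\sum_{k\ge0}\int\kappa(\rho_1)\cdots\kappa(\rho_k)\,\varphi\big(X_s(x;\rho_1,\dots,\rho_k,\rho)\big)\,d\rho\,d\rho_k\cdots d\rho_1,\tag{3.4}$$

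where the integrals run over the ordered radii. The $k$th term is at most $C\|\varphi\|_\infty(\int_{r_0}^\infty\kappa)^k/k!$, with $C$ depending on the support of $\varphi$. Since $A_s(r)=1$, (3.4) is the Neumann series for

$$A_s(G_s)=\kappa\,G_{-s}+\varphi,\qquad G_s=0\ \text{ on }r=r_0.\tag{3.5}$$

The flows of $A_\pm$ commute with $\partial_\theta$ and $\partial_z$. This bounds $\partial_\theta G_s$ and $\partial_zG_s$, and (3.5) then bounds $\partial_rG_s$. Thus $\|G_s\|_{C^1}\le C\|\varphi\|_{C^1}$.

By (3.2), the functions $g_s=\sqrt2\,G_s$ solve (2.2). The corresponding $v$ vanishes on the cylinder, so

$$\langle f_T,v\rangle=F\cdot v(P)=2c_+G_+(P)+2c_-G_-(P)=:\int\varphi\,d\mu_* .$$

This defines a positive measure $\mu_*$ that does not depend on $T$. If $W(T)\le V+\epsilon$ and $\epsilon\le1$, Lemma 2.2 gives

$$\Big|\int\varphi\,d\mu-\int\varphi\,d\mu_*\Big|\le C\sqrt\epsilon\,\big(\|\varphi\|_\infty+\operatorname{Lip}\varphi\big).\tag{3.6}$$

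By mollification this holds for all Lipschitz $\varphi$ supported in a fixed compact set.

Now consider the term $k=2$ at $x=P$. Along $A_s$ we have $d(\theta,z)/dr=sH(r)$ with $H(r)=(1/r,\,r)/\sqrt{1+r^2}$. The derivatives of the $(\theta,z)$-coordinates of $X_s$ with respect to $\rho_1$ and $\rho_2$ are therefore $\pm2H(\rho_1)$ and $\mp2H(\rho_2)$. These vectors are independent. So $(\rho_1,\rho_2,\rho)\mapsto X_s$ is a local diffeomorphism, and

$$\mu_*\ge c\,dx\quad\text{on some closed ball }B\subset\{r>r_0\}.\tag{3.7}$$

**3.3. The lower bound.** Let $T$ have $N$ nodes and $W(T)\le V+\epsilon$. Take a nonnegative cutoff function that equals 1 on $B$ and has compact support in $\{r>r_0\}$. Let $\varphi$ be its product with $\min\{1,\operatorname{dist}(\cdot,\text{nodes})\}$.

The balls of radius $cN^{-1/3}$ about the nodes cover at most half of $B$. Hence $\int\varphi\,d\mu_*\ge cN^{-1/3}$ by (3.7). On the other hand, $\int\varphi\,d\mu\le C\sqrt\epsilon$ by Lemma 2.1. With (3.6) we get $N^{-1/3}\le C\sqrt\epsilon$, which is the lower bound in Theorem 1.1(c).

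In view of (3.3), (3.6), and (3.7), the rest of Theorem 1.1 follows from the upper bound in (c), which we prove next.

## 4. A branching construction.

A straight bar cannot follow a line of $A_s$ for long. At each kink it must shed a weaker bar of the opposite sign, which has kinks of its own. Because of the twist, these bars do not meet again by themselves. We will steer them together in stages.

**4.1. Strands.** An overbar denotes projection onto the plane $z=0$, and $\bar x\wedge\bar y$ is the determinant of two planar vectors. Consider a bar from $x$ inward to $x'$, with heights $z,z'$ and radial extent $\Delta=r(x)-r(x')>0$. We write its force vector as $\Phi=s\,m\,(x-x')/\Delta$ and call $m>0$ its *weight*. We also put

$$D=\frac{\bar x-\bar x'}{\Delta},\qquad\eta=\Phi_z-\bar x\wedge\bar\Phi=\frac{s\,m}{\Delta}\,\big(z-z'+\bar x\wedge\bar x'\big).\tag{4.1}$$

The number $\bar x\wedge\bar\Phi$ is the same at both ends of the bar. Consequently, a node is in equilibrium if and only if the planar forces $\bar\Phi$ and the numbers $\eta$ both balance there. We call a bar *null* if $\eta=0$. Horizontal radial bars are null. The load also has $\eta=F_z-r_1F_\theta=0$.

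In the coordinate $t=\int_r^{r_1}d\rho/(\rho\sqrt{1+\rho^2})\in[0,L]$, the projected lines of $A_s$ are $\theta+st=\text{const}$. Let $K$ be a large integer, and put

$$J=8^K,\qquad\delta=L/J,\qquad b_i=2^K4^i,\qquad h_i=2^{K-i}\qquad(0\le i\le K).$$

Note that

$$b_ih_i^2=J,\qquad b_0=h_0,\qquad b_K=J,\qquad h_0\delta=L\,4^{-K}.\tag{4.2}$$

The points $(t,\theta)=(j\delta,k\delta)$ with integers $|k|\le j$ form *level* $j$. A *strand* of sign $s$ is an inward polygon whose vertices project to such points on one projected line of $A_s$. Each of its bars will span at most $h_0$ levels.

Suppose a bar of sign $s$ with data $m,D,\Delta$ is continued by a bar with data $m',D',\Delta'$. Let a new strand of sign $-s$ leave the same node with data $m'',D''$. Planar equilibrium means

$$m\,D=m'D'-m''D''.\tag{4.3}$$

By (3.2) and Taylor's formula,

$$D'-D=\tfrac12\kappa\,(\Delta+\Delta')\,\big(\bar A_{-s}+O(4^{-K})\big),\qquad D'=\bar A_s+O(4^{-K}),\qquad D''=\bar A_{-s}+O(4^{-K}).$$

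Thus (4.3) has a unique solution, linear in $m$, and

$$0<m''\le C(\Delta+\Delta')\,m,\qquad|m'-m|\le C(\Delta+\Delta')\,m.\tag{4.4}$$

If $D''$ is replaced by $e_r$, the same upper bounds hold for $|m''|$ and $|m'-m|$.

**4.2. The algorithm.** Every strand has a *stage* in $\{0,\dots,K\}$ and a *type* in $\{0,1,2\}$. The following rules are applied level by level.

**ALGORITHM 4.1** (branching cantilever).

INPUT: *Two strands of opposite signs, of stage 0 and type 0, starting at $P$. Their weights solve $m_+D_+-m_-D_-=\bar F$; they are positive by (3.1).*

1) *Route. Let a strand of stage $i$ start at level $j$. Let $j_1$ be the smallest multiple of $b_i$ with $j_1>j$, and let $j_2=j_1+b_i$. The strand has vertices at the multiples of $h_i$ in $(j,\min\{j_2,J\}]$. Its bars are null up to level $j_1$.*

2) *Branch. At every vertex of level $0<j<J$, start a new strand of stage 0 and opposite sign, with weights given by (4.3). It has the type of its parent, except at the vertex $j_1$ of a parent of stage 0, where the type is raised by one. If this would give type 3, use instead a horizontal radial bar to the cylinder.*

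3) *Group. At level $j_1<J$, put strands of stage $i$ into one group if they have the same $j_1$, sign, type, and projected position, and if their heights lie in the same interval $[k,k+1)/(Jh_i)$, $k\in\mathbb Z$.*

4) *Merge. Steer the strands of each group by (4.5) below to a common node at level $j_2$. If $j_2<J$, continue them by one strand of stage $i+1$ with the same sign and type. Step 2 is applied once at this node, to the sum of the incoming weights.*

It remains to describe the steering. Let the strands of a group have heights $z_k$ at level $j_1$, and weights $m_k$ just after it. They share one projected polygon up to level $j_2$. Since (4.3) involves only projections, their weights on the $\nu$th bar are $m_kg_\nu$ with common factors $g_\nu$, and $c\le g_\nu\le C$ by (4.4). Put

$$z_*=\frac{\sum m_kz_k}{\sum m_k},\qquad\Gamma=\sum_\nu\frac{\Delta_\nu}{g_\nu}\ \ge\ c\,b_i\delta .$$

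On the $\nu$th bar of the $k$th strand we set

$$z'=z+\bar x\wedge\bar x'+(z_*-z_k)\frac{\Delta_\nu}{g_\nu\Gamma}.\tag{4.5}$$

All strands of the group then end at the same node. By (4.1), the $k$th strand has the constant value $\eta_k=s\,m_k(z_k-z_*)/\Gamma$, and $\sum\eta_k=0$. So the intermediate nodes and the common end node are in equilibrium.

The nodes of the group at level $j_1$ lie on one vertical line. They carry unbalanced vertical forces $\eta_k$ whose sum is zero. We balance these by vertical bars between consecutive nodes, each with force at most $\sum|\eta_k|$. The result is a truss in $\Omega$ that carries $F$ exactly.

**4.3. The number of nodes.** A null bar changes the height by $O(\Delta)$, and steering only takes convex combinations of null continuations. Hence all heights are bounded. The number of groups of stage $i$ is therefore at most

$$C\cdot\frac J{b_i}\cdot J\cdot Jh_i .$$

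The three factors count levels, positions, and height intervals. Each group produces at most one strand of stage $i+1$, which has at most $Cb_i/h_i$ vertices. So the strands of positive stage have $O(KJ^3)$ vertices in all.

A strand of stage 0 has at most two vertices besides its starting point. It starts at $P$, at a vertex already counted, or at the vertex $j_1$ of a strand of stage 0 and lower type. There are only three types, and each radial bar adds one node. Thus

$$N\le CKJ^3.\tag{4.6}$$

**4.4. The excess.** We first bound the weights. For a type $y$, let $M_y(j)$ be the total weight of its bars between levels $j$ and $j+1$. Let $I_0=m_++m_-$. For $y=1,2$, let $I_y$ be the total initial weight of the strands of type $y$ whose parent has type $y-1$.

By (4.4), a vertex of type $y$ increases the weight of that type by at most $C(\Delta m+\Delta'm')$. Summation over the vertices up to level $j$ gives

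$$M_y(j)\le I_y+C\delta\sum_{j'<j}M_y(j')+Ch_0\delta\,M_y(j).$$

The last term accounts for bars that extend beyond level $j$. By (4.2) it can be absorbed for large $K$, and Gronwall's inequality gives $M_y(j)\le CI_y$. The same summation shows that all strands of stage 0 and type $y$ have total initial weight at most $CI_y$.

Applying (4.4) at their vertices $j_1$, we obtain $I_{y+1}\le C4^{-K}I_y$. In the same way, the forces in the radial bars sum in absolute value to at most

$$C4^{-K}I_2\le C64^{-K}=CJ^{-2}.$$

So these bars contribute $O(J^{-2})$ to the excess.

Next, follow the initial weight of a strand of stage 0 through its successive mergers. It passes through each stage at most once, and by (4.4) it is multiplied altogether by a bounded factor. Hence, for each $i$, the maximal weights of the strands of stage $i$ have sum at most $C$.

A null bar of stage $i$ has $\gamma\le Ch_i/J$. By (4.2), steering adds a slope of at most

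$$C\,\frac{|z_*-z_k|}{\Gamma}\le\frac{C}{Jh_i\,b_i\delta}\le C\,\frac{h_i}J .$$

A strand of stage $i$ has length at most $Cb_i/J$. By (2.1), all strands of this stage contribute at most

$$C\,\frac{b_i}J\Big(\frac{h_i}J\Big)^2=CJ^{-2}$$

to the excess. The vertical bars of a group have total length at most $1/(Jh_i)$ and forces at most $C(h_i/J)\sum m_k$. They too contribute $O(J^{-2})$ per stage. Altogether,

$$E(T)\le CKJ^{-2}.$$

Choose the smallest $K$ for which this bound is at most $\epsilon$. Then $J^2\le C\epsilon^{-1}\log(1/\epsilon)$, and (4.6) completes the proof of Theorem 1.1. ∎

## 5. Convergence analysis for two-family fields.

**5.1. Proof of Theorem 1.2.** Write $E=E(T)$. By Lemma 2.1, most of the material lies in thin cells around the nodes. We show that equilibrium prevents it from concentrating on a small union of such cells.

Since the field is twisted, Darboux's theorem [12] gives coordinates $y$ near the center of $U$ in which the plane of $a_+,a_-$ is spanned by

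$$Y_1=\partial_1-\tfrac12y_2\partial_3,\qquad Y_2=\partial_2+\tfrac12y_1\partial_3,\qquad[Y_1,Y_2]=\partial_3 .$$

We work in a relatively compact neighborhood $U'$ in this chart, with $\overline B\subset U'$. By (1.6), after shrinking $U'$ and reversing $n$ if necessary, $k_\pm\ge c$ on $U'$. Let $\|g\|_j$ be the largest supremum norm of the derivatives of $g$ of order at most $j$ along $Y_1,Y_2$. Then $\|g\|_{C^1}\le C\|g\|_2$.

*Step 1: consequences of equilibrium.* Let $g\in C_c^\infty(U')$. The right-hand side of (1.2) vanishes for every $v$ supported in $U'$. Moreover, $\int_{U'}\gamma^2d\mu\le CE$ and $\int_{U'}\gamma\,d\mu\le C\sqrt E$.

First take $v=g\,a_s$. On bars of sign $s$ we have $e(v)(\tau,\tau)=a_s(g)+O(\gamma\|g\|_2)$. On the other bars it is $O(|g|+\gamma\|g\|_2)$. Hence

$$\Big|\int a_s(g)\,d\mu^s\Big|\le C\|g\|_0+C\sqrt E\,\|g\|_2 .\tag{5.1}$$

Next take $v=g\,n$. On bars of sign $s$,

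$$e(v)(\tau,\tau)=(n\cdot\tau)\nabla_\tau g+g\,\tau\cdot\nabla_\tau n=-k_s\,g+O\big(\gamma\|g\|_1+\gamma^2\|g\|_2\big),$$

because $|n\cdot\tau|\le\gamma$ and $|\nabla_\tau g|\le|a_s(g)|+\sqrt2\gamma|\nabla g|$. Hence

$$\Big|\int gk_+\,d\mu^+-\int gk_-\,d\mu^-\Big|\le C\sqrt E\,\|g\|_1+CE\,\|g\|_2 .\tag{5.2}$$

Put $\nu=k_+\mu^++k_-\mu^-$ on $U'$, and let $\alpha$ be a fixed smooth function. By (5.2), applied to $\alpha\,a_s(g)$,

$$\int\alpha\,a_s(g)\,d\nu=2\int k_s\alpha\,a_s(g)\,d\mu^s+O\big(\sqrt E\|g\|_2+E\|g\|_3\big).$$

The integral on the right is estimated by (5.1), applied to $k_s\alpha g$. Each $Y_i$ is a combination of $a_+$ and $a_-$ with smooth coefficients. Therefore

$$\Big|\int Y_i(g)\,d\nu\Big|\le C\big(\|g\|_0+\sqrt E\,\|g\|_2+E\,\|g\|_3\big),\qquad i=1,2.\tag{5.3}$$

*Step 2: mollification.* The fields $Y_i$ are left invariant for the Heisenberg product

$$y\circ y'=\big(y_1+y_1',\ y_2+y_2',\ y_3+y_3'+\tfrac12(y_1y_2'-y_2y_1')\big).$$

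Lebesgue measure is invariant under translations and inversion. Let $\rho(x,y)=|x^{-1}\circ y|_H$ be the Korányi distance, where $|y|_H^4=(y_1^2+y_2^2)^2+16y_3^2$. Its balls of radius $R$ have volume $CR^4$. The third coordinate of $x^{-1}\circ y$ is a linear form in $y-x$ that annihilates $Y_1(x)$ and $Y_2(x)$. In the original coordinates, Taylor's formula therefore gives

$$\rho(x,y)\le C\big(|y-x|+|n(x)\cdot(y-x)|^{1/2}\big).\tag{5.4}$$

For a function $\psi$ put $\psi_R(y)=R^{-4}\psi(y_1/R,y_2/R,y_3/R^2)$. Fix a smooth $\psi\ge0$ with integral 1 and support in the unit $\rho$-ball. Differentiation, together with $\partial_3=[Y_1,Y_2]$, gives

$$\partial_R\psi_R=-Y_1(\psi^1_R)-Y_2(\psi^2_R),\qquad\psi^1=y_1\psi+Y_2(2y_3\psi),\quad\psi^2=y_2\psi-Y_1(2y_3\psi).\tag{5.5}$$

Let $0<R_1\le R_0\le1$, with $R_0$ so small that the $4R_0$-neighborhood of $B$ is relatively compact in $U'$. Let $S$ be the union of the $\rho$-balls of radius $2R_1$ about those nodes that lie within $\rho$-distance $R_1$ of $B$. Then $|S|\le CNR_1^4$. Define

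$$Q(R)=\int\!\!\int_S\psi_R(y^{-1}\circ x)\,dy\,d\nu(x),\qquad R_1\le R\le R_0 .$$

The functions $g^i(x)=\int_S\psi^i_R(y^{-1}\circ x)\,dy$ satisfy $\|g^i\|_j\le CR^{-j}$ for $j\le3$, by left invariance. By (5.5), $Q'(R)=-\sum_i\int Y_i(g^i)\,d\nu$. Thus (5.3) yields

$$|Q'(R)|\le C\big(1+\sqrt E\,R^{-2}+E\,R^{-3}\big).\tag{5.6}$$

*Step 3: counting.* For $R=R_1$, the inner integral in $Q$ equals 1 at every $x\in B$ within $\rho$-distance $R_1$ of a node. By (5.4), Lemma 2.1, and Chebyshev's inequality,

$$Q(R_1)\ge c_1-CE\,R_1^{-2},\qquad c_1=m\,\min_s\inf_{U'}k_s>0 .$$

At the other end, $Q(R_0)\le CR_0^{-4}|S|$. Integrating (5.6), we find

$$c_1\le CR_0+CN\Big(\frac{R_1}{R_0}\Big)^4+C\frac{\sqrt E}{R_1}+C\frac E{R_1^2},$$

where $C$ does not depend on $R_0$ or $R_1$. Fix $R_0$ so that the first term is at most $c_1/4$. Then take $R_1=c_2N^{-1/4}$, with $c_2\le R_0$ so small that the second term is at most $c_1/4$. It follows that $E\ge cR_1^2$, and hence $E\ge cN^{-1/2}$. ∎

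**5.2. Proof of Theorem 1.3(b).** An $\epsilon$-design has $E(T)\le C\epsilon$ by (1.7). To apply Theorem 1.2, we need only bound $\mu(B)$ from below.

Choose a nonzero smooth $\varphi$ with $0\le\varphi\le1$ and support in $B$. Since $\Omega$ is small, both $a_+$ and $a_-$ have a component of at least $1/2$ in the direction of $a_+(x_0)+a_-(x_0)$. Extend the coefficients of (2.2) smoothly and boundedly to $\mathbb R^3$, keeping this property. The linear transport system (2.2), with zero data on a plane normal to that direction, has a smooth solution, obtained by integration along the flows as in section 3.2. Lemma 2.2 and (1.7) give

$$\mu(B)\ge\int\varphi\,d\mu=\langle f,v\rangle+O(\sqrt\epsilon)=\int\varphi\,(p_++p_-)\,dx+O(\sqrt\epsilon).$$

This is bounded below for small $\epsilon$. Theorem 1.2 now yields $C\epsilon\ge cN^{-1/2}$. ∎

**5.3. Proof of Theorem 1.3(a) and (c).** Near $x_0$ choose a first integral $y_1$ of $a_-$ with $a_+(y_1)>0$, and a first integral $y_2$ of $a_+$ with $a_-(y_2)>0$. Complete them to coordinates $y$, and write $x=\Psi(y)$. Suitable positive multiples of $a_\pm$ then have the form

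$$A_+=\partial_1+\alpha_+\partial_3,\qquad A_-=\partial_2+\alpha_-\partial_3 .$$

Their flows $\phi^s_t$ map $y_3$-lines to $y_3$-lines. Write

$$\chi\sigma\,dx=\sum_s s\,P_s\,A_s\otimes A_s\,dy,$$

where the $P_s\ge0$ are smooth and compactly supported. Let $h>0$ be small. The $y_3$-lines over $(h\mathbb Z)^2$ will be called *fibers*.

We first join neighboring fibers by a continuum of bars. Let $y$ run over the lines midway between two fibers that are neighbors in $y_1$ (for $s=+$) or in $y_2$ (for $s=-$). Join $\Psi(\phi^s_{-h/2}y)$ to $\Psi(\phi^s_{h/2}y)$ by a bar whose ratio of force to length is $sP_s(y)\,dy_3$. The resulting load on a fiber, per unit of $y_3$, is

$$R_h(y)=\sum_s\sum_\pm\ \omega_{s,\pm}(y)\,\big(\Psi(y)-\Psi(\phi^s_{\pm h}y)\big),\qquad\omega_{s,\pm}(y)=s\,P_s(\phi^s_{\pm h/2}y)\,\frac{\partial(\phi^s_{\pm h/2}y)_3}{\partial y_3}.$$

This expression is smooth in $(y,h)$, even in $h$, and zero for $h=0$. Hence

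$$R_h=h^2\tilde f+O(h^4)\tag{5.7}$$

with a smooth, compactly supported $\tilde f$. For a fixed smooth $v$, the virtual work of the bars is a Riemann sum that tends to $\int\chi\sigma:e(v)\,dx=\langle f,v\rangle$. By (5.7) it also tends to $\int\tilde f\cdot(v\circ\Psi)\,dy$. Thus $\tilde f\,dy=f\,dx$. In particular, $\tilde f$ vanishes over $U$.

Now place nodes on the fibers at $y_3\in h^2\mathbb Z$. This requires $O(h^{-4})$ nodes. Let $\Lambda_z$ be the piecewise linear hat function of the node $z$ on its fiber. Distribute the force-to-length ratio of each bar, with ends $y'$ and $y''$, among the bars $[\Psi(z'),\Psi(z'')]$ in the proportions $\Lambda_{z'}(y')\Lambda_{z''}(y'')$. We obtain a finite truss.

Linear interpolation reproduces $\Psi$ on a fiber up to $O(h^4)$. The load at the node $z$ is therefore

$$\int\Lambda_z(y)\Big[R_h(y)+\sum_{s,\pm}\omega_{s,\pm}(y)\big(\Psi(z)-\Psi(y)\big)+O(h^4)\Big]dy_3=h^4\tilde f(z)+O(h^6).\tag{5.8}$$

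Here we used $\int\Lambda_z=h^2$ and the symmetry of $\Lambda_z$, which removes the terms linear in $y_3-z_3$.

The remainders in (5.8) have total size $O(h^2)$. Fix three points of $\Omega$ that span a plane disjoint from $\overline U$. We remove the remainder at each node in $U$ by three bars to these points. This adds $O(h^2)$ to the cost and creates loads of size $O(h^2)$ at the three points. Now $f_T=0$ in $U$, and (5.8) with the midpoint rule gives

$$|\langle f_T-f,v\rangle|\le Ch^2\|v\|_{C^2}.$$

The other bars have total cost $O(1)$. Each of them arises from a chord of a line of $a_s$, of length comparable to $h$, by moving the ends by $O(h^2)$. So $\gamma\le Ch$ on these bars, and $E(T)\le Ch^2$ by (2.1). Consequently,

$$W(T)=\langle f_T,u\rangle+E(T)\le V+Ch^2.$$

The choice $h=c\sqrt\epsilon$ proves (a).

If the field is nowhere twisted, the Frobenius theorem lets us choose $y_3$ constant along both $a_+$ and $a_-$. Then $\alpha_\pm=0$, and no interpolation is needed. We keep only the bars with $y_3\in h\mathbb Z$ and give them the force-to-length ratio $s\,hP_s$. There are $O(h^{-3})$ nodes, with loads $h^3\tilde f+O(h^5)$. The rest of the argument is unchanged and proves (c). ∎

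## 6. Twisted and bent fields are generic.

Let $(u,\sigma)$ be an analytic two-family field near $0$. Choose the $x_3$-axis along $a_+(0)+a_-(0)$. The *Cauchy data* of the field are the restrictions of $u$ and of the traction $t=\sigma e_3$ to the plane $x_3=0$.

**PROPOSITION 6.1.** *Let $\hat u$ be a homogeneous quadratic map and $\hat t$ a linear map from $\mathbb R^2$ to $\mathbb R^3$. Then $(u+\hat u,\,t+\hat t)$ are the Cauchy data of an analytic two-family field near $0$. This field is twisted and bent at $0$ unless $(\hat u,\hat t)$ lies in one of two affine hyperplanes.*

The proposition applies to fields with constant strain and stress. In particular, twisted and bent fields exist.

*Proof.* Call $(a_+,a_-,n,\lambda,p_+,p_-)$ the *state*. It has six parameters. Let $e'$ be the upper left $2\times2$ block of the strain. We claim that the map from the state to $(e',t)$ is a local diffeomorphism at the state at $0$.

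A variation of the frame has the form $\dot a_+=\vartheta a_-+\xi_+n$, $\dot a_-=-\vartheta a_++\xi_-n$. The plane $x_3=0$ is spanned by $a_+-a_-$ and $n$, so $\dot e'=0$ means

$$\vartheta=0,\qquad\dot\lambda=0,\qquad(1-\lambda)\xi_++(1+\lambda)\xi_-=0 .$$

Then $\dot t=0$ means $\dot p_\pm=0$ and $p_+\xi_+=p_-\xi_-$. Since $|\lambda|<1$ and $p_\pm>0$, the variation vanishes. This proves the claim.

Thus the algebraic conditions in (1.4) and (1.5) say that strain and stress are given analytic functions $\mathcal E(e',t)$ and $\mathcal S(e',t)$. With $i,j\in\{1,2\}$, the field equations become

$$\partial_3u_3=\mathcal E_{33},\qquad\partial_3u_i=2\mathcal E_{i3}-\partial_iu_3,\qquad\partial_3t=-\sum_i\partial_i(\mathcal Se_i).$$

After adding $\partial_1u$ and $\partial_2u$ as unknowns, this is a first-order system in Cauchy–Kovalevskaya form. It has an analytic solution for the perturbed data. The state at $0$ is unchanged, and its first derivatives depend affinely on $(\hat u,\hat t)$.

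Every linear symmetric $2\times2$ matrix field is the strain of a quadratic planar displacement. So $\hat u_1,\hat u_2$, and $\hat t$ give arbitrary values to the tangential derivatives of $(e',t)$ at $0$. The identity

$$\partial_3e_{ij}=\partial_ie_{j3}+\partial_je_{i3}-\partial_i\partial_ju_3$$

shows that $\hat u_3$ then gives an arbitrary value to $\partial_3e'(0)$. Hence the first derivatives of the state at $0$ are restricted only by $\operatorname{div}\sigma(0)=0$.

Two components of this equation determine $a_+(p_+)$ and $a_-(p_-)$. The third is (1.6). The four numbers $n\cdot\nabla_{a_s}a_{s'}$ are therefore free except for (1.6). It follows that $k_+(0)$ and $n\cdot[a_+,a_-](0)$ are nonconstant affine functions of $(\hat u,\hat t)$, and each vanishes only on a hyperplane. ∎

*Remark.* The lower bounds in Theorems 1.1–1.3 hold for every choice of nodes. They therefore apply to regular ground structures, to adaptive ones, and to methods that also optimize the geometry. We have not shown that the order $\epsilon^{-2}$ occurs for a fixed finite system of point loads, nor that $C\epsilon^{-2}$ nodes suffice for every spatial problem.
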